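# An Approximation Dichotomy for Incomplete Multi-view k-means Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**—Late fusion methods for incomplete multi-view clustering (IMVC) merge base partitions instead of imputing kernel matrices. They are fast, but their analyses do not compare the output with the optimum of joint imputation and clustering. We determine when such a guarantee is possible for multiple kernel k-means with incomplete kernels and fixed kernel weights. If the sets of jointly observed views form a γ-acyclic hypergraph, a polynomial-time late fusion algorithm returns at most $(1+\varepsilon)k$ clusters whose cost is $O(m^7/\varepsilon^3)$ times the optimum for $k$ clusters, where $m$ is the number of views. For every other fixed family of patterns, there is an $\varepsilon_0>0$ such that factor $n^{1-\theta}$ on $n$ samples is NP-hard for every $\theta>0$, even with $(1+\varepsilon_0)k$ clusters and access to all observed kernel entries. The extra clusters cannot be removed in general: with exactly $k$ clusters we obtain factor $O(m^7k^3)$, while $k^{1-\theta}$ is NP-hard for a γ-acyclic family on four views. For the spectral relaxation on γ-acyclic patterns, we obtain factor $m$ up to an arbitrarily small additive error.

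**Index Terms**—incomplete multi-view clustering, late fusion, approximation algorithms, hypergraph acyclicity

## 1 Introduction

Incomplete multi-view clustering (IMVC) groups $n$ samples into $k$ clusters when each sample is observed in only some of $m$ views. Multiple kernel k-means with incomplete kernels (MKKM-IK) [2] treats the missing kernel entries and the clustering as variables of one problem. Liu et al. [1], [3] argue that this is unnecessarily expensive. They cluster each view separately and then impute and merge the base partitions, an approach called late fusion.

Their experiments suggest that IMVC can be both efficient and effective. Their theorems concern convergence and generalization, and leave the central question open. Can an efficient algorithm come close to the best joint imputation and clustering, and are base partitions enough for this?

Existing theory does not answer this question. i) *Exponential running time.* The approximation schemes for k-means with missing entries are exponential in $k$ and in the number of missing coordinates per sample [5], [6]. One missing kernel view may contain arbitrarily many coordinates. ii) *Unrestricted patterns.* The usual hardness proofs [6], [8] let the number of independently missing features grow, whereas IMVC typically has few views.

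We show that the answer is determined by which sets of views are observed together. Our contributions are as follows.

1. For γ-acyclic patterns (Definition 1), late fusion achieves factor $O(m^7/\varepsilon^3)$ with $(1+\varepsilon)k$ clusters, in time polynomial in $n$, $m$ and $k$ (Theorem 1). No assumption is made on the data. To our knowledge, this is the first such guarantee with running time polynomial in $k$.
2. Every other fixed family of patterns is NP-hard to approximate within $n^{1-\theta}$, even with a small constant fraction of extra clusters (Theorem 3).
3. Within the γ-acyclic class, a polynomial loss in $1/\varepsilon$ is necessary in general unless P = NP (Theorem 4).

Together, Theorems 1 and 3 give our main result.

**Dichotomy.** *Assume P ≠ NP and fix a family of patterns. For the objective in Eq. (2), the following are equivalent.*

- *For every $\varepsilon>0$, some polynomial-time algorithm achieves a constant factor with at most $(1+\varepsilon)k$ clusters.*
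- *The same holds for an algorithm that sees only the base partitions and the distances between their centroids.*
- *The family is γ-acyclic.*

## 2 Related Work

### 2.1 Multiple Kernel k-means with Incomplete Kernels

Let $\sigma_i\subseteq[m]$ be the nonempty set of views observed for sample $i$, called its *pattern*. Let $\mathbf s_p=\{i:p\in\sigma_i\}$, and discard views that are never observed. With fixed kernel weights absorbed into the kernels, MKKM-IK [2] is

$$\min_{\mathbf H,\{\mathbf K_p\}}\ \sum_{p=1}^m\operatorname{Tr}\big(\mathbf K_p(\mathbf I-\mathbf H\mathbf H^\top)\big)\quad s.t.\ \ \mathbf K_p(\mathbf s_p,\mathbf s_p)=\mathbf K_p^{(cc)},\ \ \mathbf K_p\succeq0.\tag{1}$$

Here $\mathbf H$ is the normalized indicator matrix of a partition. Its usual relaxation to $\mathbf H^\top\mathbf H=\mathbf I_k$ appears only in Theorem 2.

Let $x_i^p$ be feature vectors with Gram matrix $\mathbf K_p^{(cc)}$. Each trace in Eq. (1) is a within-cluster sum of squares. It is smallest when every missing feature is placed at the mean of the observed features of its cluster. Hence Eq. (1) is equivalent to choosing a set $C$ of at most $k$ centers $c=(c^1,\dots,c^m)$ to minimize

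$$\operatorname{cost}(C)=\sum_{i=1}^n\min_{c\in C}\sum_{p\in\sigma_i}\|x_i^p-c^p\|^2.\tag{2}$$

This is the blockwise form of the k-POD objective [4]. We write $\mathrm{OPT}_k$ for its minimum.

We fix the weights because learning them as in [2] makes approximation a single-view question. If the views have costs $a_p$, the minimum of $\sum_p\beta_p^2a_p$ over the simplex lies between $\min_pa_p/m$ and $\min_pa_p$.

### 2.2 Clustering with Missing Entries

Besides the schemes in [5], [6], there are coresets for a bounded number of missing coordinates [7], structural algorithms for binary k-center [9], and statistical guarantees for blockwise missing mixtures [10]. The NP-hardness of partitioning a tripartite graph into triangles [22], [23] already implies that zero cost is hard to recognize for the patterns $\{1,2\},\{2,3\},\{1,3\}$.

Our algorithm borrows quantization by a first clustering [18], filtering [12], the shift of sorted fractional mass [13], bundling [14], and density-based single linkage [17]. The closest rounding arguments come from capacitated clustering. They use Hall's theorem [16] and spend an extra facility on each group of large mass [15]. The new ingredient is Lemma 4. It provides one rounding that serves every family of demands at all distance scales, and whose output can itself be used as demands.

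### 2.3 Acyclic Missing Patterns

**Definition 1.** A family of patterns is *γ-acyclic* if it contains neither of the following.

- A *cycle*: distinct views $p_1,\dots,p_\ell$ with $\ell\ge3$, and patterns whose intersections with this set are $\{p_1,p_2\},\{p_2,p_3\},\dots,\{p_\ell,p_1\}$.
- A *domino*: distinct views $p_1,p_2,p_3$, and patterns whose intersections with this set are $\{p_1,p_2\},\{p_2,p_3\},\{p_1,p_2,p_3\}$.

Examples include all two-view problems, nested patterns caused by dropout, and cohorts that share some core views and otherwise have private ones.

A *node* is a nonempty intersection of one or more patterns, or a singleton $\{p\}$. A *child* of a node $S$ is a maximal node strictly contained in $S$. Join each node to its children.

**Lemma 1.** *For a γ-acyclic family this graph is a forest. The children of a nonsingleton node partition it, and each view lies in at most $m$ nodes.*

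*Proof.* Fagin [11] proved that the Hasse diagram of the nonempty intersections of a γ-acyclic hypergraph, its Bachman diagram, is a forest. Each additional singleton is a leaf.

If two children of $T$ contained $p$, there would be two paths from $T$ to $\{p\}$. Thus the children partition $T$.

Fix $p$. For each node $T\supsetneq\{p\}$, choose $q_T\in T$ outside the child containing $p$. No proper subnode of $T$ contains both $p$ and $q_T$. So $q_T=q_{T'}$ implies $T=T\cap T'=T'$, and there are at most $m-1$ such nodes. □

## 3 Late Fusion with an Approximation Guarantee

Throughout this section, the patterns that occur in the data are γ-acyclic.

### 3.1 Formulation

For each view, we are given a partition of its observed samples into at most $k$ clusters, with k-means cost within a factor $\alpha\ge1$ of the optimum for that view. Local search provides a constant $\alpha$ in polynomial time [19].

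Let $Y_p$ be the set of centroids in view $p$, and let $\bar x_i^p\in Y_p$ be the centroid assigned to $x_i^p$. Restricting an optimal solution of Eq. (2) to each view shows that

$$\sum_i\sum_{p\in\sigma_i}\|x_i^p-\bar x_i^p\|^2\le\alpha\,\mathrm{OPT}_k.\tag{3}$$

There are $N\le\min\{n,(k+1)^m\}$ distinct quantized samples $\bar x_i$, which we store with multiplicities. For a node $S$, define

$$d_S(x,x')=\max_{p\in S}\|x^p-x'^p\|.$$

We first compute a fractional set of centers without enumerating $Y=\prod_pY_p$.

**Lemma 2.** *In time polynomial in $m$, $k$, $N$ and the bit length, one can compute a measure $y_0$ on $Y$ of total mass $k$, and probability measures $g_i\le y_0$, such that $e_i=\int d_{\sigma_i}(\bar x_i,\omega)^2\,dg_i(\omega)$ satisfies*

$$\sum_ie_i\le400\,\alpha m^2\,\mathrm{OPT}_k.$$

*Proof.* A *state* of a node $S$ is a pair $(z,\rho)$. Here $z$ is the restriction to $S$ of some $\bar x_i$ with $\sigma_i\supseteq S$, and $\rho$ is a distance between two centroids of one view, possibly zero. A state $(z,\rho)$ of $S$ is *compatible* with a state $(z',\rho')$ of a child $S'$ if

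$$\rho'\le\rho\quad\text{and}\quad d_{S'}(z,z')\le2\rho.$$

Consider the linear program whose variables are:

- a measure $\mu_S$ of mass $k$ on the states of each node $S$;
- for each forest edge $SS'$, a measure on compatible pairs with marginals $\mu_S$ and $\mu_{S'}$;
- a probability measure $f_i\le\mu_{\sigma_i}$ for each sample, shared by identical samples.

Its objective is

$$\min\ \sum_i\int\big(d_{\sigma_i}(\bar x_i,z)^2+m^2\rho^2\big)\,df_i(z,\rho).\tag{4}$$

*Value of the program.* Take optimal centers and move each coordinate to a nearest point of $Y_p$. This at most doubles its distance from any point of $Y_p$. Let $D_i$ be the $d_{\sigma_i}$-distance from $\bar x_i$ to the moved center of its cluster. By Eq. (3),

$$\sum_iD_i^2\le8(1+\alpha)\mathrm{OPT}_k\le16\alpha\,\mathrm{OPT}_k.$$

For a moved center $c$ and a node $S$, take the sample restriction $z$ nearest to $c$ and put $\rho=d_S(z,c)$. These states are compatible, because the restriction of $z$ is a candidate at every child. Sample $i$ then has $\rho\le D_i$ and $d_{\sigma_i}(\bar x_i,z)\le2D_i$, so it pays at most $5m^2D_i^2$. The value of Eq. (4) is therefore at most $80\alpha m^2\mathrm{OPT}_k$.

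*Extracting centers.* Given a solution, choose a state of positive mass in each tree and extend it along the edges through pairs of positive mass. Subtract the largest possible multiple of this global assignment from the node and edge measures, and repeat. Each step sets a variable to zero, so we obtain polynomially many assignments of total mass $k$.

An assignment defines $\omega\in Y$ by taking $\omega^p$ from the state of $\{p\}$. Let $y_0$ be the resulting measure. Obtain $g_i$ by distributing the $f_i$-mass of each state proportionally among the assignments that use it. Then $g_i\le y_0$.

If $(z,\rho)$ is the state of $\sigma_i$, compatibility along the paths to the singletons gives

$$d_{\sigma_i}(\bar x_i,\omega)\le d_{\sigma_i}(\bar x_i,z)+2m\rho.$$

The square of the right side is at most five times the integrand in Eq. (4). □

### 3.2 Rounding at One Node

Fix $0<\varepsilon\le1$ and put

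$$\eta=\varepsilon/3,\qquad L=\lceil3m/\varepsilon\rceil,\qquad y=(1+\eta)y_0,\qquad M=(1+\eta)k.$$

Let $\Omega$ be the support of $y$, and let $B_S(x,r)=\{\omega\in\Omega:d_S(x,\omega)\le r\}$.

Link two points of $\Omega$ if they lie in a common ball $B_S(\omega,r)$ with $\omega\in\Omega$ and $y$-mass at least one. The resulting connected classes are the *$r$-components* at $S$. They become coarser as $r$ grows or $S$ shrinks. A component is *light* if its mass is less than $L$, and *heavy* otherwise.

**Lemma 3.** *A light $r$-component has $d_S$-diameter at most $4Lr$. If $\omega$ lies in a heavy $r$-component, then $y(B_S(\omega,4Lr))\ge L$.*

*Proof.* Let $Z$ be the component of $\omega$, and suppose it contains a point at distance more than $4Lr$ from $\omega$. A shortest chain of intersecting linking balls from $\omega$ to that point has more than $2L$ members. Its members numbered $1,3,\dots,2L-1$ are disjoint and lie in $Z\cap B_S(\omega,4Lr)$. Thus either this intersection has mass at least $L$, or $Z\subseteq B_S(\omega,4Lr)$. Both claims follow. □

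At each node $S$ we now construct *slots*, which are placeholders for centers. A slot is either a *bundle*, a submeasure of $y$ of mass one, or a *hub*, a single point of $\Omega$. Each slot has a support and a scale.

**Light bundles.** Start at $r=0$ and pass in increasing order through the values at which the components change. In each light component, remove measures of mass one from the unused part of $y$ for as long as possible. These are bundles of scale $r$. By construction,

$$\text{a light $r$-component $Z$ contains exactly $\lfloor y(Z)\rfloor$ light bundles of scale at most $r$.}\tag{5}$$

Let $y'$ be the mass left at the end. If $M<L$, no component is ever heavy and we stop. Otherwise, let $\tau(\omega)$ be the least $r$ at which the component of $\omega$ is heavy, and continue.

**Hubs.** Around each $\omega\in\Omega$, take the smallest ball of mass at least $L$. Scan these balls by increasing radius, keeping those disjoint from all balls kept earlier. Their centers are the hubs, and have scale zero. There are at most $M/L$ hubs. By Lemma 3, each $\omega$ has a hub within distance $8L\tau(\omega)$. Assign $\omega$ to such a hub.

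**Residual bundles.** For each hub, order its points by increasing $\tau$. Cut their $y'$-mass into consecutive *pieces* $\pi_1,\dots,\pi_t$ of mass one, allowing the last to be smaller. Make $\pi_1,\dots,\pi_{t-1}$ bundles, each with scale equal to the largest $\tau$ on its support. The *predecessor* of $\pi_j$ is $\pi_{j-1}$, and the predecessor of $\pi_1$ is the hub.

Call a measure *$r$-admissible at $S$* if its support lies in one $r$-component, or in the union of the heavy $r$-components. Admissibility at $S$ implies admissibility at every subnode. The bundles of $S$ sum to at most $y$. A bundle of scale $r$ is $r$-admissible and has $d_S$-diameter at most $16Lr$.

**Lemma 4.** *Let $\nu_1,\nu_2,\dots$ be probability measures with $\sum_j\nu_j\le y$, where $\nu_j$ is $r_j$-admissible at $S$. They can be assigned distinct slots of $S$ so that the slot of $\nu_j$ has scale at most $r_j$, and its support is at $d_S$-distance at most $20Lr_j$ from the support of $\nu_j$.*

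*Proof.* Call a slot *eligible* for $j$ if it has these two properties. We verify Hall's condition for an arbitrary set $J$ of indices.

Say that $j$ has type I if $\nu_j$ is supported in a light $r_j$-component $Z_j$. Otherwise $j$ has type II, and $\tau\le r_j$ on the support of $\nu_j$.

Over all $r$, any two light components are nested or disjoint. Partition $\Omega$ into *cells*: the maximal light components, and the singletons with $\tau=0$. When $M\ge L$, the function $\tau$ is constant on each cell. The cell has diameter at most $4L\tau$, and its light bundles have scale at most $\tau$.

Let $U$ be the union of the cells that meet the support of some type II member of $J$. Each $Z_j$ is inside $U$ or disjoint from it.

*Outside $U$.* Consider the maximal sets among the $Z_j$, $j\in J$, that are disjoint from $U$. These sets are pairwise disjoint. Each such $Z_j$ supports at most $\lfloor y(Z_j)\rfloor$ of the given measures. By Eq. (5) and Lemma 3, it contains that many light bundles eligible for $j$.

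*Inside $U$.* All remaining members of $J$ are supported in $U$. Their number is at most

$$y(U)=\#\{\text{light bundles in }U\}+y'(U).$$

Each light bundle in $U$ is eligible for a type II index whose support meets its cell.

At least $y'(U)$ pieces meet $U$, and their predecessors are distinct. Take such a piece and a point $\omega\in U$ of its support. Let $j\in J$ be a type II index whose support meets the cell of $\omega$. The predecessor has scale at most $\tau(\omega)\le r_j$, so its support is within $8Lr_j$ of the hub. The hub is within $8Lr_j$ of $\omega$, and $\omega$ is within $4Lr_j$ of the support of $\nu_j$. Hence the predecessor is eligible for $j$.

No slot has been counted twice, so at least $|J|$ slots are eligible for members of $J$. □

The slots were constructed without reference to the $\nu_j$. A node can therefore offer the same slots to each of its parents, however differently they use the fractional solution.

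### 3.3 The Consensus Clustering

**Algorithm 1** Late Fusion on the Pattern Forest

1. **Input:** base partitions, their centroid distances, $k$ and $\varepsilon$.
2. Compute $y_0$ by Lemma 2 and construct the slots of every node.
3. Let $\mathcal A_S$ consist of the slots of $S$, together with a separate copy of each hub of each node $T\supsetneq S$.
4. For each child $S'$ of $S$, define an injection $\mathcal A_S\to\mathcal A_{S'}$. Match the bundles of $S$, with their scales, to slots of $S'$ by Lemma 4. Send each hub or hub copy to its copy.
5. Pad every $\mathcal A_S$ with dummy elements to size $k'=\lfloor(1+\varepsilon)k\rfloor$. Extend the injections to bijections.
6. Label each $\mathcal A_S$ by $1,\dots,k'$ so that all these bijections preserve labels.
7. Set $c_j^p=\omega^p$ for any $\omega$ in the support of element $j$ of $\mathcal A_{\{p\}}$. For a dummy element, use any point of $Y_p$.
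8. **Output:** $c_1,\dots,c_{k'}$, with each sample assigned to the best center for $\bar x_i$.

Each output center selects one base cluster in every view, so the algorithm also imputes the missing base labels.

**Theorem 1.** *For γ-acyclic patterns, $\alpha$-approximate base partitions and $0<\varepsilon\le1$, Algorithm 1 runs in polynomial time and returns at most $(1+\varepsilon)k$ clusters of cost*

$$O(\alpha m^7/\varepsilon^3)\cdot\mathrm{OPT}_k.$$

*With $\varepsilon=1/(k+1)$, it returns at most $k$ clusters of cost $O(\alpha m^7k^3)\cdot\mathrm{OPT}_k$.*

*Proof.* There are at most $M$ bundles at $S$. By Lemma 1,

$$|\mathcal A_S|\le M+mM/L\le(1+\varepsilon/3)^2k\le(1+\varepsilon)k,$$

so Step 5 is possible. Step 6 is possible because the graph is a forest: label one node of each tree and propagate along the edges.

Take an element of $\mathcal A_S$ with scale at most $r$ and label $j$, and let $p\in S$. Follow the injections from $S$ down to $\{p\}$. We meet at most $m$ elements, none of them a dummy, and all of scale at most $r$. In view $p$, their supports have diameter at most $16Lr$, and consecutive supports are within $20Lr$. Hence every $\omega$ in the first support satisfies

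$$\|\omega^p-c_j^p\|\le36mLr.\tag{6}$$

For sample $i$, put $r_i^2=(1+1/\eta)e_i$. Markov's inequality gives $g_i(B_{\sigma_i}(\bar x_i,r_i))\ge1/(1+\eta)$. This ball therefore has $y$-mass at least one. It lies in the ball of radius $2r_i$ around any of its points, and thus in a single $2r_i$-component.

Apply Lemma 4 at $\sigma_i$ to one submeasure of mass one on this ball. We obtain a slot of scale at most $2r_i$ whose support is within $r_i+40Lr_i$ of $\bar x_i$. If its label is $j$, Eq. (6) yields

$$d_{\sigma_i}(\bar x_i,c_j)\le r_i+40Lr_i+72mLr_i\le113mLr_i.$$

By Lemma 2, the cost on the quantized samples is at most

$$m(113mL)^2(1+1/\eta)\sum_ie_i=O(\alpha m^7/\varepsilon^3)\,\mathrm{OPT}_k.$$

By Eq. (3), the same assignment costs at most twice this amount plus $2\alpha\mathrm{OPT}_k$ on the original samples. The algorithm consists of a linear program, component computations and bipartite matchings, all of polynomial size. □

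### 3.4 Discussion and Extension

*Computational complexity:* Given the base partitions, grouping identical label tuples and writing the output take time linear in $n$. All other steps are polynomial in $m$, $k$, $N$ and the bit length. No kernel matrix is imputed or consulted during fusion.

*The spectral relaxation:* Let $\mathrm{OPT}^{\rm rel}_k$ be the infimum in Eq. (1) over all $\mathbf H$ with $\mathbf H^\top\mathbf H=\mathbf I_k$. Here no extra dimensions are needed. The argument adapts the hierarchical SVD [20] to the pattern forest.

**Theorem 2.** *For γ-acyclic patterns and any $\xi>0$, the $k$ leading eigenpairs of the observed kernels suffice to construct an $\mathbf H$ whose relaxed objective, for suitable kernel completions, is at most $m\,\mathrm{OPT}^{\rm rel}_k+\xi$. The construction uses at most $m^2$ SVDs of matrices with at most $n$ rows and $mk$ columns.*

*Proof.* Write $\mathbf K_p^{(cc)}=A_pA_p^\top$, padding $A_p$ to at least $k$ columns. Let $A$ be the partially observed matrix formed by these blocks.

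The value $\mathrm{OPT}^{\rm rel}_k$ is the infimal squared error on the observed entries of $A$ among matrices $X$ of rank at most $k$. Indeed, given $X$, impute from $X$ and let $\mathbf H$ span a space containing its columns. Conversely, factor each completed kernel with observed rows $[A_p,0]$ and project the factor by $\mathbf H\mathbf H^\top$.

Let $A_S$ be the fully observed block with views $S$ and samples $\{i:\sigma_i\supseteq S\}$. Let $t_S$ be the sum of its squared singular values after the $k$-th. Each entry lies in at most $m$ blocks, so $\sum_St_S\le m\,\mathrm{OPT}^{\rm rel}_k$.

Let $V_{\{p\}}$ contain the $k$ leading right singular vectors of $A_p$. For a larger node, let $Q_S$ be block diagonal with the blocks $V_{S'}$ of its children. Put $V_S=Q_ST_S$, where $T_S$ contains the $k$ leading right singular vectors of $A_SQ_S$. The matrices $A_SQ_S$ are computed recursively from the $A_pV_{\{p\}}$, which the eigenpairs provide.

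Since $Q_S$ has orthonormal columns, the squared norm discarded at $S$ is at most $t_S$. Approximate the observed row $a_i$ by $u_iV_{\sigma_i}^\top$, where $u_i=a_iV_{\sigma_i}$. Its error $\|a_i\|^2-\|u_i\|^2$ telescopes over the nodes below $\sigma_i$. The total error is therefore at most $\sum_St_S$.

Split $T_S$ into $k\times k$ blocks $T_{S'S}$. Perturb these to be invertible and recompute the $V_S$, keeping the $u_i$ fixed. A small enough perturbation adds at most $\xi$ to the error.

On a forest we can choose invertible matrices $G_S$ with $T_{S'S}G_S=G_{S'}$ on every edge. The block of $V_SG_S$ in view $p$ is then $V_{\{p\}}G_{\{p\}}$, independently of $S$. So the approximation extends to a matrix of rank at most $k$ whose left factor has rows $u_iG_{\sigma_i}^{-\top}$. Take $\mathbf H$ to span a space containing the columns of this factor. □

## 4 Hardness Analysis

An instance of three-dimensional matching consists of disjoint sets $U_1,U_2,U_3$ of size $q$ and triples $E\subseteq U_1\times U_2\times U_3$. We use the following theorem of Petrank [21]. There are constants $B$ and $\delta\in(0,1)$ such that, when each element lies in between one and $B$ triples, it is NP-hard to distinguish these cases:

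- YES: there are $q$ disjoint triples.
- NO: there are at most $(1-\delta)q$ disjoint triples.

### 4.1 Patterns That Are Not γ-acyclic

We first give a gap version of Holyer's construction [22].

**Lemma 5.** *From such an instance one can construct, in polynomial time, a tripartite graph with $k=O(q)$ edges between each pair of parts, with the following properties. In the YES case its edges split into $k$ triangles. In the NO case, if $k+t$ vertex triples with one vertex in each part cover all edges, then $t\ge\delta q/6$.*

*Proof.* Triangulate the torus $\mathbb Z_{18}^2$ using the edge directions $(1,0),(0,1),(1,1)$. The coordinate sum modulo three gives the three parts. The only triangles are the faces

$$F_z^+=\{z,z+(1,0),z+(1,1)\},\qquad F_z^-=\{z,z+(0,1),z+(1,1)\}.$$

Each edge lies in one face of each sign.

For $z=(0,0),(6,0),(12,0)$, delete the three edges of $F_z^+$. Each deletion also destroys three negative faces, and leaves a hole bounded by a chordless hexagon. The three hexagons are disjoint, have no edges between them, and are colored alike.

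In this gadget, a hexagon edge lies in exactly one surviving face, which is positive. Every other edge is called *internal* and lies in one surviving face of each sign. The surviving faces are connected through internal edges.

Take one gadget for each triple of $E$, and associate its three hexagons with the elements of that triple. Identify all hexagons of the same element, preserving the parts. Every triangle of the resulting graph is a surviving face of a gadget. The three pairs of parts have the same number $k\le324|E|$ of edges.

In the YES case, use the positive faces in the gadgets of the matching and the negative faces in all others. This covers each edge once.

Now suppose $k+t$ vertex triples cover all edges, and assign each edge to one covering triple. If $f$ triples receive three edges, then $3k\le3f+2(k+t-f)$, so $f\ge k-2t$. These are edge-disjoint triangles, and they miss at most $6t$ edges.

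Call a gadget *clean* if none of its internal edges is missed. By connectivity, a clean gadget uses exactly its positive faces or exactly its negative faces. The clean positive gadgets correspond to disjoint triples of $E$.

For all but at most $18t$ elements, the hexagon is covered and all incident gadgets are clean. Each such element belongs to a clean positive gadget. There are therefore at least $q-6t$ disjoint triples, and the NO case forces $t\ge\delta q/6$. □

**Theorem 3.** *Fix a family of patterns that is not γ-acyclic. There is an $\varepsilon_0>0$ such that, for every fixed $\theta>0$, it is NP-hard on instances with patterns from this family to find at most $(1+\varepsilon_0)k$ centers of cost at most $n^{1-\theta}\mathrm{OPT}_k$. If the family contains a cycle, this holds for every finite factor.*

*Proof.* Use the graph of Lemma 5. Set all features to zero in views outside the cycle or domino. Encode distinct labels in a view by distinct standard basis vectors.

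*A cycle of length three.* The labels in view $p_j$ are the vertices of part $j$. Each edge gives a sample labeled by its endpoints, with the corresponding pattern. In the YES case, $\mathrm{OPT}_k=0$.

If a solution has cost below $1/2$, rounding each center coordinate to its nearest label fits every sample exactly, since labels are $\sqrt2$ apart. In the NO case this requires at least $k+\delta q/6$ centers.

*A cycle of length $\ell>3$.* Keep the samples for parts $1,2$ and for parts $2,3$. For an edge $a=v_3v_1$, place the labels $v_3,a,\dots,a,v_1$ on the views $p_3,p_4,\dots,p_\ell,p_1$. Create one sample for each consecutive pair. The YES case again has cost zero.

Suppose $k+t$ centers have cost below $1/2$, and round them. In each of $p_4,\dots,p_\ell$, all $k$ labels occur among the centers, so at most $t$ occur more than once. If $a$ occurs exactly once in each of these views, one center fits all its samples and thus covers the edge $v_3v_1$.

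Adding one triple for each remaining edge covers the graph with at most $k+(\ell-2)t$ triples. In the NO case, $t\ge\delta q/(6(\ell-2))=\Omega(k)$.

*A domino.* Modify the construction for length three. Put $W=k^{2D}$ for a constant integer $D$, and scale view $p_2$ by $W^{-1/2}$. Repeat each sample for parts $1,2$ or $2,3$ exactly $W$ times. The samples for parts $1,3$ use the pattern containing all three views, with feature zero in view $p_2$.

In the YES case, only these last $k$ samples incur a cost, and $\mathrm{OPT}_k\le k/W$. The repetitions compensate for the scaling, so cost below $1/2$ still yields a cover of all edges. In the NO case this again requires $k+\Omega(k)$ centers.

The gap is $W/(2k)$ and $n\le3kW$. For sufficiently large $D$, the gap exceeds $n^{1-\theta}$. □

In particular, Theorem 3 applies when there are at least three views and arbitrary subsets may be missing. Guarantees in that setting need assumptions on the data or on the missingness mechanism, unless P = NP.

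### 4.2 The Need for Extra Clusters

**Theorem 4.** *Consider the γ-acyclic family $\{0,1\},\{0,2\},\{0,3\}$. There is a constant $c_0>0$ such that, for every sufficiently small fixed $\varepsilon>0$, factor $c_0/\varepsilon$ is NP-hard with $(1+\varepsilon)k$ centers. With $k$ centers, factor $k^{1-\theta}$ is NP-hard for every fixed $\theta>0$.*

*Proof.* Fix an integer $h\ge10$. View $0$ has orthonormal vectors $b_u$ and $b_e$, indexed by elements $u$ and triples $e$. The *sites* of $u$ are the distinct points

$$(h-l)b_u+l\,b_e,\qquad e\ni u,\quad 0\le l<h.$$

Distinct sites are at least $\sqrt2$ apart. Sites of different elements of the same $U_g$ are at least $h$ apart. Let $k$ be the number of sites plus $q$, so that $k\le4Bqh$.

For $g=1,2,3$, create the following samples with pattern $\{0,g\}$. Their positions refer to view $0$.

- At each site of an element outside $U_g$, place an *anchor*, repeated $4qh^2$ times.
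- For each $u\in U_g$, place one *mobile* sample at each site of $u$, and one more at $hb_u$.

Apart from repetitions, group $g$ has $k$ samples. In view $g$, give them distinct standard basis vectors multiplied by $2qh$.

*YES case.* Place a center at each site, and one at $hb_e$ for each matching triple $e$. For each $u\in e$, shift $h$ mobile samples one step along the segment from $hb_u$ to $hb_e$. Each center now serves one distinct sample of each group $g$, and copies its feature in view $g$. The total cost is $6qh$.

*NO case.* Take $k+t$ centers with $0\le t\le\delta q/4$. We show that their cost is at least $\delta qh^2/200$, and may assume it is below $qh^2$. Then distinct samples of one group use distinct centers, and every anchor is within distance $1/2$ of its center.

All distances below are in view $0$. Designate one center within $1/2$ of each site, and call the other $q+t$ centers *spare*. Call $u$ *cheap* if all its mobile samples are within $h/10$ of their centers.

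We claim that a cheap $u\in U_g$ has a spare center within $h/5$ of one of its sites. It has more mobile samples than sites, so one of them uses a center not designated for a site of $u$. If that center is spare, we are done. Otherwise it is designated for a site of an element outside $U_g$, by the separation above. The group-$g$ anchor at that site must use another center. This center is spare, and it is within $h/10+1\le h/5$ of the mobile sample.

Assign each cheap element to such a spare center. A spare center receives at most one element of each $U_g$. If it receives three, their sites are pairwise within $2h/5$. Comparing the $b_u$ coordinates shows that each site has $l\ge3h/5$. The three sites must then involve the same $b_e$, so the three elements form the triple $e$.

The triples obtained this way are disjoint, so at most $(1-\delta)q$ spare centers receive three elements. The number of cheap elements is therefore at most

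$$2(q+t)+(1-\delta)q\le3q-\delta q/2.$$

Each other element costs at least $h^2/100$, which proves the bound.

The gap between the two cases is at least $\delta h/1200$. For the first claim, take $h=\lfloor\delta/(16B\varepsilon)\rfloor$, so that $\varepsilon k\le\delta q/4$. For the second, take $t=0$ and let $h$ be a sufficiently large fixed power of $q$. □

## 5 Conclusion

For incomplete multiple kernel k-means with fixed weights, and assuming P ≠ NP, γ-acyclicity is exactly the condition under which a fixed family of patterns admits a constant-factor approximation with an arbitrarily small fraction of extra clusters. Whenever this is possible, base partitions and their centroid distances suffice.

Three questions remain. The best exponent of $1/\varepsilon$ over γ-acyclic families lies between one and three. We have not determined which of these families admit a constant factor with exactly $k$ clusters. Finally, our lower bounds concern actual partitions, so the spectral relaxation may be approximable on a larger class of patterns.
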